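\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,lined,boxed]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\lam}{\lambda}
\newcommand{\gam}{\gamma}
\newcommand{\alf}{\alpha}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title[Sparse Mixed Effects Models with Collinear Designs]{Polynomial-Time Sparse Estimation in Gaussian Mixed Effects Models with Arbitrarily Collinear Designs}
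\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Gaussian linear mixed effects models with $m$ independent groups, $p$ fixed effects, $q$ independent random effects, and known error covariances. The designs are arbitrary and may differ between groups. Suppose the true parameter has effective size at most $K\ge1$. In this size an active random effect counts at most one, whatever its variance, and the fixed effects count through a weighted $\ell_1$ norm. Given an upper bound $\kappa$ on the signal-to-noise ratio, let $N\asymp(p+q)\log(m\kappa)$. For every budget $s$ with $CK^2\ln^4(Nm)\le s\le m$, a one-pass polynomial-time algorithm returns a model with at most $s$ features whose expected squared Hellinger error per group is $O(K^2/s+s\ln N/m)$. The best budget gives the rate $K\sqrt{\ln N/m}$ once $m\ge CK^2\ln^9(Nm)$. In the worst case over designs and parameters of effective size at most $K$, this rate is minimax up to a constant when $q\ge m^2$ and $\ln N=O(\ln q)$. If the truth is separated by a known margin from the $s$-sparse models that omit an active feature, and there are enough groups, both supports are recovered exactly with high probability. No eigenvalue, incoherence or irrepresentability condition is imposed, even on the active features.
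\end{abstract}

\maketitle

\section{Introduction}

A linear mixed effects (LME) model describes grouped data through coefficients shared by all groups, the fixed effects, and coefficients drawn anew in each group, the random effects. These models are standard in meta-analysis and in longitudinal studies. There the candidate features are often numerous and nearly collinear, and the design changes from one group to the next. One would like to compute a model that uses few features and is close to the truth.

Aravkin, Burke, Sholokhov and Zheng \cite{ABSZ} analyze a relaxation of the penalized marginal likelihood, called MSR3, which is developed numerically in \cite{SBSZA}. Their theory allows arbitrary designs. It gives existence of solutions, consistency of the relaxation, and stationarity of the limit points of a proximal gradient method. The likelihood is nonconvex, so it remains open whether the computed model is statistically accurate. In this paper we ask whether some polynomial-time method has such a guarantee for equally general designs.

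The guarantees that we know of are of two kinds. The first concerns a global or suitably chosen local optimizer of a nonconvex criterion \cite{SBG,FL,KM,TWW}, and does not show that this optimizer can be found in polynomial time. The second concerns convex procedures and restricts the designs, through mutual coherence \cite{BYZ}, a random design model \cite{YLS}, or irrepresentability and eigenvalue conditions \cite{CWY}.

Experience with linear regression suggests that such restrictions cannot be avoided. There, finding a sparse predictor for a worst-case design is hard under standard complexity assumptions \cite{ZWJ,FKT}. Even if a dense predictor is allowed, no polynomial-time method is known to succeed with $o(p)$ observations for all designs and all sparse signals \cite{BDT,CMS}. The closest positive result is that of Chandrasekaran, Meka and Stavropoulos \cite{CMS}. It holds for every design, with doubly logarithmic dependence on the condition number, but it requires the support to be chosen at random.

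We show that independent Gaussian random effects behave differently. Section \ref{sec:models} defines the effective size of a parameter. It is at most $\|\gam\|_0$, the number of active random effects, when there are no fixed effects. It is at most $\|\gam\|_0+\sum_j|\beta_j|/\sqrt{\gam_j}$ when each active fixed effect has a random counterpart. Let $K\ge1$ bound the effective size of the truth, let $\kappa$ be a known bound on the signal-to-noise ratio, and let $N\asymp(p+q)\log(m\kappa)$. For the correctly specified model of \cite{ABSZ} and any budget $s$ with $CK^2\ln^4(Nm)\le s\le m$, we compute an $s$-sparse model whose expected squared Hellinger error per group is at most
\[
C\Big(\frac{K^2}{s}+\frac{s\ln N}{m}\Big).
\]
The designs, the group sizes and the support are arbitrary, and $\kappa$ enters the bound only through $\ln\ln\kappa$. In particular, a model with $k$ random effects and no fixed effects is learned to any fixed accuracy from $k^2$ groups, up to logarithmic factors. A fixed effect with no random counterpart is still charged in proportion to its magnitude, so the result does not solve the linear regression problem.

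The starting point is that a variance component has size at most one in the metric of the true covariance. That metric is unknown, and it differs between groups. As in \cite{ABSZ}, we separate a variable that fits the data from a sparse variable that is reported. Here the first is a vector of weights on pairs (feature, scale), and it is updated multiplicatively, following \cite{KW,CBMS}. The second is obtained by Maurey's sampling method \cite{Pisier}. In each group the scales are capped by a loop similar to leverage score reweighting \cite{CLMMPS} and to the rescaling in \cite{KKMR}. The main work is to prove that the update makes progress at every weight vector, however badly the current covariance approximates the true one.

Section \ref{sec:models} fixes the model and the assumptions. The relaxation is introduced in Section \ref{sec:relax} and the algorithm in Section \ref{sec:alg}. Section \ref{sec:descent} proves the descent inequality on which everything else rests (Theorem \ref{thm:descent}). Section \ref{sec:rate} derives the error bound (Theorem \ref{thm:main}) and a minimax lower bound (Theorem \ref{thm:lower}). Section \ref{sec:select} gives exact selection under a separation condition (Theorem \ref{thm:select}). The Gaussian estimates are collected in the appendix.

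\section{Models and Notation}\label{sec:models}

There are $m$ groups of sizes $n_1,\dots,n_m$, and $n:=\sum_in_i$. In the model of \cite{ABSZ},
\begin{equation}\label{eq:lme}
Y_i=X_i\beta+Z_iu_i+\varepsilon_i,\qquad
u_i\sim\NN(0,\Diag(\gam)),\qquad \varepsilon_i\sim\NN(0,\Lambda_i),
\end{equation}
where all $u_i$ and $\varepsilon_i$ are independent. The matrices $X_i\in\R^{n_i\times p}$, $Z_i\in\R^{n_i\times q}$ and $\Lambda_i\succ0$ are deterministic and known. The parameter is $\theta=(\beta,\gam)\in\cC:=\R^p\times\R^q_+$. Write $x_{ij}$ and $z_{ij}$ for the columns of $X_i$ and $Z_i$. Then $Y_i$ has law
\[
\sP_i(\theta):=\NN(X_i\beta,\Omega_i(\gam)),\qquad
\Omega_i(\gam):=\Lambda_i+\sum_{j=1}^q\gam_jV_{ij},
\]
with $V_{ij}=z_{ij}z_{ij}^T$. We allow the $V_{ij}$ to be any known positive semidefinite matrices. For example, $V_{ij}=I$ adds an unknown residual variance.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $x_\pm:=\max\{\pm x,0\}$. The Hellinger distance is given by $h^2(\sP,\sP'):=1-\int\sqrt{d\sP\,d\sP'}$. Our loss is
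\[
\bar h^2(\theta,\theta'):=\frac1m\sum_{i=1}^mh_i^2(\theta,\theta'),\qquad
h_i(\theta,\theta'):=h(\sP_i(\theta),\sP_i(\theta')).
\]
The function $\bar h$ is a pseudometric on $\cC$. It has a closed form that does not involve the responses.

The \emph{effective size} of $\theta$ is
\begin{equation}\label{eq:K}
\cK(\theta):=\sum_{j=1}^p|\beta_j|\max_i\big(x_{ij}^T\Omega_i(\gam)^{-1}x_{ij}\big)^{1/2}
+\sum_{j=1}^q\gam_j\max_i\tr\big(\Omega_i(\gam)^{-1}V_{ij}\big).
\end{equation}

\begin{lemma}[Bounds on the effective size]\label{lem:size}
The second sum in \eqref{eq:K} is at most $\sum_{j:\gam_j>0}\max_i\rank V_{ij}$, and so at most $\|\gam\|_0$ in model \eqref{eq:lme}. If in that model $Z_i=X_i$ for all $i$, and $\gam_j>0$ whenever $\beta_j\ne0$, then
\[
\cK(\theta)\le\|\gam\|_0+\sum_{j:\beta_j\ne0}|\beta_j|/\sqrt{\gam_j}.
\]
\end{lemma}
\begin{proof}
Since $\gam_jV_{ij}\preceq\Omega_i(\gam)$, the eigenvalues of $\gam_j\Omega_i(\gam)^{-1}V_{ij}$ lie in $[0,1]$. Its trace is therefore at most its rank. For $V_{ij}=x_{ij}x_{ij}^T$ this says that $x_{ij}^T\Omega_i(\gam)^{-1}x_{ij}\le1/\gam_j$.
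\end{proof}

For the parameter used in the experiments of \cite{ABSZ}, the lemma gives $\cK(\theta)<26$ for all covariates and all noise levels.

Delete the features that vanish in every group, and rescale the others so that
\begin{equation}\label{eq:normal}
\max_ix_{ij}^T\Lambda_i^{-1}x_{ij}=1,\qquad\max_i\tr(\Lambda_i^{-1}V_{ij})=1 .
\end{equation}
Rescaling changes neither the supports, nor $\cK$, nor the loss. Given $\kappa\ge1$ and an integer budget $s$, set
\begin{equation}\label{eq:params}
\begin{gathered}
L:=\lceil\log_2\max\{m,\kappa\}\rceil,\qquad N:=1+(2p+q)(2L+1),\qquad \ell:=\ln(Nm),\\
\rho:=\tau^2\ell,\qquad\delta:=\frac1{4\rho},\qquad B:=\rho\sqrt s .
\end{gathered}
\end{equation}
Here $\tau\ge16$ is an absolute constant, which is fixed in Section \ref{sec:descent}.

\smallskip
\noindent{\bf Basic Assumptions}
\begin{enumerate}
\item[(A)] The $Y_i$ are independent with laws $\sP_i(\theta^*)$, and $\max\{1,\cK(\theta^*)\}\le K$.
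\item[(B)] $\Omega_i(\gam^*)\preceq\kappa\Lambda_i$ for all $i$.
\item[(C)] $K^2\rho^4\le s\le m$.
\end{enumerate}
\smallskip

Assumption (B) plays the role of the bound $\gam\le\gam_{\max}$ in \cite{ABSZ}. By \eqref{eq:normal} it holds whenever $\kappa\ge1+\|\gam^*\|_1$. The algorithm uses $s$ and $\kappa$, but not $K$.

\section{Relaxation of the cardinality constraint}\label{sec:relax}

\subsection{Atoms and weights}

Let $\cA_\beta$ consist of the points of $\cC$ whose only nonzero coordinate is some $\beta_j=\pm2^l$, where $l$ is an integer with $|l|\le L$. Let $\cA_\gam$ consist of those whose only nonzero coordinate is some $\gam_j=2^l$, with $|l|\le L$. The $N$ elements of $\cA:=\{0\}\cup\cA_\beta\cup\cA_\gam$ are called \emph{atoms}. A sum of $s$ atoms has at most $s$ nonzero coordinates. We relax such a sum to a \emph{weight vector}, that is, a vector $\lam\in\R_+^{\cA}$ with $\sum_\alf\lam_\alf=s$.

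Write \eqref{eq:K} at $\theta^*$ as $\sum_{j=1}^{p+q}|\theta^*_j|\sigma_j^*$, where $\sigma_j^*$ is the maximum that multiplies the $j$th coordinate. Put
\[
\eta:=2K/s .
\]

\begin{lemma}[Representation of the truth]\label{lem:comp}
Under (A)--(C) there is a weight vector $\lam^*$ with $\sum_\alf\lam^*_\alf\alf=\theta^*$ such that every nonzero atom in its support, with coordinate $j$ and magnitude $2^l$, satisfies $2^l\sigma_j^*\le\eta$.
\end{lemma}
\begin{proof}
By (B) and \eqref{eq:normal}, $1/\kappa\le\sigma_j^*\le1$. If $\theta_j^*\ne0$, choose $l$ with $\eta/2<2^l\sigma_j^*\le\eta$. Then $1/m\le2^l\le\kappa$, so $|l|\le L$. Give weight $2^{-l}|\theta_j^*|$ to the atom with this coordinate and magnitude and with the sign of $\theta_j^*$. These weights sum to at most $2K/\eta=s$. Put the remaining weight on the zero atom.
\end{proof}

\subsection{The working model of a group}\label{ssec:work}

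Fix a weight vector $\lam$ and one group, and drop the group index. An atom of tiny weight can dominate the covariance of this group if its scale is large. To prevent this we cap the scales. Let $\lam_{j,l}$ be the weight of the atom $\gam_j=2^l$. Given caps $c_1,\dots,c_q$, define
\[
\Omega:=\Lambda+\sum_{j,l}\lam_{j,l}\min\{2^l,c_j\}V_j,\qquad\sigma_j:=\tr(\Omega^{-1}V_j).
\]
The \emph{capping loop} starts from $c_j=2^L$ for all $j$. While some $j$ has $c_j\sigma_j>\delta$, it halves $c_j$ for the least such $j$ and recomputes $\Omega$ and the $\sigma_j$.

With the final $\Omega$, each atom has a full size $t^\circ_\alf$, a size $t_\alf$ and a shape $H_\alf$. For the atom $\gam_j=2^l$ these are
\[
t_\alf^\circ:=2^l\sigma_j,\qquad t_\alf:=\min\{2^l,c_j\}\sigma_j,\qquad
H_\alf:=\Omega^{-1/2}V_j\Omega^{-1/2}/\sigma_j .
\]
For the atom $\beta_j=\pm2^l$ they are
\[
t_\alf^\circ:=2^l|\Omega^{-1/2}x_j|,\quad t_\alf:=\min\{t_\alf^\circ,\delta\},\quad
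H_\alf:=d_\alf d_\alf^T,\quad\text{where }d_\alf:=\pm\frac{\Omega^{-1/2}x_j}{|\Omega^{-1/2}x_j|}.
\]
For the zero atom, and for features that vanish in this group, all of these quantities are zero. Otherwise $\tr H_\alf=1$. Call $\alf$ \emph{clipped} if $t_\alf<t_\alf^\circ$, and define the penalties
\[
\pi_\alf:=\begin{cases}1/8,&\alf\text{ clipped},\\ t_\alf^2,&\text{otherwise},\end{cases}
\qquad\bar\pi:=\sum_\alf\lam_\alf\pi_\alf .
\]

\begin{lemma}[Properties of the caps]\label{lem:caps}
The capping loop stops after at most $q(L+\log_2(8\rho))$ halvings. At that point $t_\alf\le\delta$ for all $\alf$, and $t_\alf>\delta/2$ for every clipped $\alf$. In particular, $t_\alf^2\le\pi_\alf\le\min\{\rho t_\alf,1/8\}$.
\end{lemma}
\begin{proof}
Since $\Omega\succeq\Lambda$, we have $\sigma_j\le1$, so $c_j$ is halved only while it exceeds $\delta$. This bounds the number of halvings. A halving decreases $\Omega$ in the semidefinite order, so no $\sigma_j$ ever decreases. Hence $c_j\sigma_j>\delta/2$ from the last halving of $c_j$ onward. The remaining claims follow from the stopping rule and the definitions.
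\end{proof}

Set
\[
\nu:=\sum_{\cA_\beta}\lam_\alf t_\alf d_\alf,\qquad r:=\Omega^{-1/2}Y-\nu,\qquad
J:=\Omega^{-1/2}\Lambda\Omega^{-1/2}.
\]
The \emph{working model} is the law of $Y$ under which $r\sim\NN(0,I)$. Under the true law,
\[
r=b+e,\quad e\sim\NN(0,A),\qquad A:=\Omega^{-1/2}\Omega(\gam^*)\Omega^{-1/2},\quad b:=\nu^*-\nu,
\]
where $\nu^*:=\Omega^{-1/2}X\beta^*=\sum_{\cA_\beta}\lam_\alf^*t_\alf^\circ d_\alf$. We also have $0\prec J\preceq I$ and
\begin{equation}\label{eq:PQ}
P:=I-J=\sum_{\cA_\gam}\lam_\alf t_\alf H_\alf,\qquad
Q:=A-J=\sum_{\cA_\gam}\lam_\alf^*t_\alf^\circ H_\alf .
\end{equation}
We measure the error of the working model by
\[
\Delta:=\|A-I\|_F^2+b^T(A+I)b .
\]

\subsection{Rounding}

A \emph{rounding} of $\lam$ is the sum of $s$ independent atoms drawn from $\lam/s$. The working model depends on the group, but the rounding does not.

\begin{lemma}[Accuracy of rounding]\label{lem:round}
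If $\hat\theta$ is a rounding of $\lam$, then in every group
\[
\E\,h^2(\sP(\hat\theta),\sP(\theta^*))\le16\min\{1,\Delta+\bar\pi\}.
\]
\end{lemma}
\begin{proof}
For all $b'$ and $A'\succ0$,
\begin{equation}\label{eq:hell}
h^2(\NN(b',A'),\NN(0,I))\le4(\|A'-I\|_F^2+|b'|^2).
\end{equation}
This is trivial if $\|A'-I\|_F>1/2$. Otherwise it follows by bounding $h^2$ by the Kullback--Leibler divergence and using $x-1-\ln x\le(x-1)^2$ for $x\ge1/2$.

Let $\hat b:=\sum t_\alf d_\alf-\nu$ and $\hat A:=J+\sum t_\alf H_\alf$, where the sums run over the draws in $\cA_\beta$ and in $\cA_\gam$, respectively. Then $\E\hat b=0$ and $\E\hat A=I$. Independence gives
\[
\E(\|\hat A-I\|_F^2+|\hat b|^2)\le\sum_\alf\lam_\alf t_\alf^2\le\bar\pi .
\]
The probability that some draw is clipped is at most $8\bar\pi$. If none is, then $r$ has law $\NN(\hat b,\hat A)$ under $\sP(\hat\theta)$. By \eqref{eq:hell} and the triangle inequality, the expectation in the lemma is at most $8\bar\pi+8\bar\pi+8\Delta$. It is also at most one.
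\end{proof}

\section{A multiplicative algorithm for the relaxed problem}\label{sec:alg}

Let $\zeta_\alf:=|H_\alf^{1/2}r|$. The score of the working model along the capped atom $\alf$ is
\[
g_\alf:=\begin{cases}t_\alf d_\alf^Tr,&\alf\in\cA_\beta,\\ \half t_\alf(\zeta_\alf^2-1),&\alf\in\cA_\gam,\end{cases}
\qquad g_0:=0 .
\]
Algorithm \ref{alg:step} moves weight toward atoms with a large penalized score. Its step length $\omega$ is reduced when one standardized residual is large, or when the total score is large. A quotient with zero denominator is read as $+\infty$.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
Run the capping loop for $\lam$ and the given group, and compute $\zeta_\alf$, $g_\alf$, $\pi_\alf$\;
$S\leftarrow\sum_\alf\lam_\alf g_\alf$, \quad $\omega\leftarrow\min\{1,\ \rho/\max_\alf\zeta_\alf^2,\ B/S_+\}$\;
$G_\alf\leftarrow\omega(g_\alf-\pi_\alf)$ for all $\alf$\;
\Return{$\lam^+_\alf=s\lam_\alf(1+G_\alf)/\sum_{\alf'}\lam_{\alf'}(1+G_{\alf'})$}
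\caption{\label{alg:step}Update of the weights from one group}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\SetAlgoLined
{\bf Input:} a set $\mathcal I$ of groups, a horizon $m_0\le|\mathcal I|$, and $s$, $\kappa$\;
Draw a uniformly random ordering $i_1,i_2,\dots$ of $\mathcal I$, and draw $T$ uniformly from $\{1,\dots,m_0\}$\;
$\lam_\alf^1\leftarrow s/|\cA|$ for all $\alf$\;
\For{$k=1,\dots,T-1$}{obtain $\lam^{k+1}$ from $\lam^k$ and group $i_k$ by Algorithm \ref{alg:step}\;}
\Return{a rounding $\hat\theta$ of $\lam^T$}
\caption{\label{alg:pass}One-pass sparse fitting}
\end{algorithm}
\medskip

Since $t_\alf\le\delta$ and $\omega\zeta_\alf^2\le\rho$, we have
\begin{equation}\label{eq:bounded}
\omega|g_\alf|\le1/8,\qquad|G_\alf|\le1/4 .
\end{equation}
Thus the weights stay positive. Each halving in the capping loop costs one matrix inversion and $q$ traces. The sizes and scores can be computed from $\Omega^{-1}$ without a matrix square root. By Lemma \ref{lem:caps}, Algorithm \ref{alg:pass} uses a number of operations polynomial in $n$, $p$, $q$ and $\log\kappa$. Here and below, an operation is a real arithmetic operation, a comparison, an evaluation of a scalar elementary function, or a uniform random draw.

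\section{Descent of the relative entropy}\label{sec:descent}

Our merit function is
\[
\Phi(\lam):=\sum_\alf\lam_\alf^*\ln(\lam_\alf^*/\lam_\alf).
\]
It is nonnegative, and $\Phi(\lam^1)\le s\ln N$. Throughout this section (A)--(C) hold, and a positive weight vector $\lam$ and a group are fixed. We write $\Xi:=\Phi(\lam)-\Phi(\lam^+)$, and expectations are taken over the response of the group.

In this section the positive constants $c$ and $C$ are absolute and \emph{do not depend on $\tau$}, while $C_\tau$ may depend on $\tau$. We take $\tau$ large whenever needed. Put
\[
a:=\max\{1,\|A\|\},\qquad a_0:=B/\tau .
\]
From \eqref{eq:params} and (C),
\begin{equation}\label{eq:scales}
K\rho^2\le\sqrt s\le a_0,\qquad \rho\eta a_0\le\frac2\tau,\qquad
\rho\eta K\le\frac1\tau,\qquad\frac{\rho K}{a_0}\le\frac1\tau .
\end{equation}
In particular, $\eta a_0\le\delta/2$.

\subsection{Basic estimates}

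Let $S^*:=\sum_\alf\lam_\alf^*g_\alf$ and $\cE:=2\sum_\alf\lam_\alf^*(\pi_\alf+\omega g_\alf^2)$. The update gives
\[
\Xi=\sum_\alf\lam^*_\alf\ln(1+G_\alf)-s\ln\Big(1+\frac1s\sum_\alf\lam_\alf G_\alf\Big).
\]
We use \eqref{eq:bounded}, the inequalities $x-x^2\le\ln(1+x)\le x$ for $|x|\le1/4$, and the bound $G_\alf^2\le2\omega^2g_\alf^2+\omega\pi_\alf$. They yield
\begin{equation}\label{eq:basic}
\Xi\ge\omega(S^*-S+\bar\pi-\cE),\qquad|\Xi|\le s .
\end{equation}

Define
\[
\Pi:=A^{-1/2}QA^{-1/2},\qquad W:=\E\,r^TQr,\qquad U:=\sum_{\cA_\beta}\lam_\alf^*t_\alf^\circ\zeta_\alf .
\]
Note that $|\nu^{*T}r|\le U$.

\begin{lemma}[Size of the truth in the working metric]\label{lem:true}
The following hold.
\begin{enumerate}
\item[(i)] Let $\lam_\alf^*>0$. If $\alf\in\cA_\gam$, then $t_\alf^\circ\le\eta a$. If $\alf\in\cA_\beta$, then $t_\alf^\circ\le\eta(d_\alf^TAd_\alf)^{1/2}\le\eta\sqrt a$. If $a\le a_0$, then $\alf$ is not clipped.
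\item[(ii)] $0\preceq\Pi\preceq I$, $\tr\Pi\le K$, and $\tr Q\le Ka$.
\item[(iii)] $\tr(\Pi A^2)\le2K+2\Delta$ and $W+\tr Q\le4K+3\Delta$.
\item[(iv)] $(\E U^2)^{1/2}\le2K(b^TAb+a^2)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may ignore atoms with $t_\alf^\circ=0$. For $\alf\in\cA_\gam$, Lemma \ref{lem:comp} gives $t_\alf^\circ\tr(A^{-1}H_\alf)\le\eta$, and the trace is at least $1/a$. For $\alf\in\cA_\beta$ it gives $t_\alf^\circ(d_\alf^TA^{-1}d_\alf)^{1/2}\le\eta$, and hence
\begin{equation}\label{eq:dual}
t_\alf^\circ|d_\alf^Tw|\le\eta(w^TAw)^{1/2}\quad\text{for all }w .
\end{equation}
Take $w=d_\alf$ to get the second bound in (i). If $a\le a_0$, then $t_\alf^\circ\le\delta/2$, so $\alf$ is not clipped by Lemma \ref{lem:caps}.

For (ii), we have $0\preceq Q\preceq A$ and $\tr\Pi=\sum_j\gam_j^*\tr(\Omega(\gam^*)^{-1}V_j)\le K$. Also $\tr Q=\tr(\Pi A)$.

For (iii), use $W=\tr(\Pi A^2)+b^TQb$, together with $A^2\preceq2I+2(A-I)^2$ and $A\preceq\half(I+A^2)$.

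Finally, \eqref{eq:dual} and (i) give $\E(t_\alf^\circ\zeta_\alf)^2\le\eta^2(b^TAb+a^2)$ for the atoms that appear in $U$. Since $s\eta=2K$, the triangle inequality in $L^2$ gives (iv).
\end{proof}

Let $b_\infty:=\max_\alf|H_\alf^{1/2}b|\le|b|$, and let $\cG$ be the event that $\max_\alf|H_\alf^{1/2}e|\le3\sqrt{a\ell}$. By Lemma \ref{lem:gauss}(iv) and a union bound,
\begin{equation}\label{eq:G}
\PP(\cG^c)\le Ne^{-2\ell}\le s^{-2},\qquad
\big|\max_\alf\zeta_\alf-b_\infty\big|\le3\sqrt{a\ell}\ \text{ on }\cG .
\end{equation}

Suppose that $a\le a_0$. Then no atom in the support of $\lam^*$ is clipped. By \eqref{eq:PQ}, the difference $D:=S^*-S$ satisfies
\begin{equation}\label{eq:D}
\begin{aligned}
2D&=2b^Tr+r^T(A-I)r-\tr(A-I)\\
&=r^TAr+|b|^2-|e|^2-\tr(A-I).
\end{aligned}
\end{equation}
Consequently, by Lemma \ref{lem:gauss}(i),
\begin{equation}\label{eq:ED}
\E D=\Delta/2,\qquad\Var D\le a^2\Delta .
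\end{equation}
So the expected score points toward the truth, although the likelihood is nonconvex. Two difficulties remain. The step length $\omega$ depends on the same response as $D$, and \eqref{eq:D} fails when $a>a_0$. We treat three cases.

\subsection{Small errors}

\begin{lemma}[Descent near the truth]\label{lem:case1}
If $\Delta\le\tau$, then $\E\Xi\ge\Delta/4+\bar\pi/2-C_\tau K^2/s$.
\end{lemma}
\begin{proof}
Here $|b|^2\le\tau$ and $a\le2\sqrt\tau\le a_0$. By \eqref{eq:ED}, $\E D^2\le5\tau\Delta$. Since $|S^*|\le\half(r^TQr+\tr Q)+U$, Lemmas \ref{lem:true} and \ref{lem:gauss}(i) give $\E(S^*)^2\le C\tau^2K^2$. Hence $\E S^2\le C\tau^2K^2$ as well.

On $\cG$ we have $\max_\alf\zeta_\alf^2\le2\tau+36\sqrt\tau\ell\le\rho$. Therefore
\[
p_0:=\PP(\omega<1)\le s^{-2}+\E S^2/B^2\le2K^2/s\le1/2 .
\]
It follows that $\E\omega\ge1/2$ and
\[
\E(\omega D)\ge\Delta/2-(5\tau\Delta p_0)^{1/2}\ge\Delta/4-5\tau p_0 .
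\]
On the support of $\lam^*$ we have $\pi_\alf=t_\alf^2\le\eta^2a^2$ and $\E\zeta_\alf^4\le3(a+|b|^2)^2$. Thus $\E\cE\le C_\tau s\eta^2=4C_\tau K^2/s$. Now apply \eqref{eq:basic}.
\end{proof}

\subsection{Large errors without clipping}

\begin{lemma}[Descent at intermediate distance]\label{lem:case2}
If $\Delta>\tau$ and $a\le a_0$, then $\E\Xi\ge1$.
\end{lemma}
\begin{proof}
Let $\bar A$ be obtained from $A$ by replacing each eigenvalue $x$ by $\min\{x,3\}$, and put
\[
\bar\Delta:=\tr(\bar AA-2A+I)+b^T(\bar A+I)b .
\]
An eigenvalue $x$ contributes $(x-1)^2$ to the trace if $x\le3$, and $x+1$ otherwise. Hence $\bar\Delta\le\Delta\le a\bar\Delta$ and $a\le\max\{3,\bar\Delta\}$. Since $\Delta>\tau\ge16$, we obtain
\begin{equation}\label{eq:huber}
\sqrt\tau\le\sqrt\Delta\le\bar\Delta,\qquad\max\{a,\ |b|^2,\ \tr(A-\bar A)\}\le\bar\Delta .
\end{equation}

Set $\epsilon:=\rho\eta a$. By \eqref{eq:scales} and \eqref{eq:huber},
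\begin{equation}\label{eq:eps}
\epsilon\le2/\tau,\qquad\epsilon K\le\bar\Delta/\tau .
\end{equation}
Let $\lam_\alf^*>0$. If $\alf\in\cA_\gam$, then $\omega|g_\alf|\le\rho t_\alf/2$, and so
\[
2(\pi_\alf+\omega g_\alf^2)\le\rho t_\alf^2(\zeta_\alf^2+1)\le\epsilon t_\alf(\zeta_\alf^2+1).
\]
If $\alf\in\cA_\beta$, the same quantity is at most $4\rho t_\alf^2\le4\epsilon\eta$. Summing and using \eqref{eq:basic}, we find that
\[
\Xi\ge\omega F,\qquad F:=D-\epsilon(r^TQr+\tr Q+8K).
\]
The variable $F$ is a quadratic polynomial in $e$ and does not involve $\omega$. We bound $\E F_-$ from above and $\E(\omega F_+)$ from below.

\emph{The negative part.} Write $A^{1/2}r=(A^{1/2}-\bar A^{1/2})r+\bar A^{1/2}b+\bar A^{1/2}e$. With $\bar Q:=\bar A^{1/2}\Pi\bar A^{1/2}$, this gives
\[
r^TQr=|\Pi^{1/2}A^{1/2}r|^2\le3r^T(A-\bar A)r+9|b|^2+3e^T\bar Qe .
\]
Let $\bar D:=D-\half r^T(A-\bar A)r$. Since $3\epsilon\le1/2$,
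\[
F\ge\bar F:=\bar D-\epsilon(9|b|^2+3e^T\bar Qe+\tr Q+8K).
\]
By \eqref{eq:D}, $\E\bar D=\bar\Delta/2$ and
\[
\Var(2\bar D)=2\|A(\bar A-I)\|_F^2+4b^T\bar AA\bar Ab\le36\Delta .
\]
By Lemma \ref{lem:true} and \eqref{eq:huber},
\begin{gather*}
\tr Q=\tr(\Pi A)\le3K+\bar\Delta,\qquad\E\,e^T\bar Qe=\tr(\Pi\bar AA)\le3\tr Q,\\
\Var(e^T\bar Qe)=2\tr\big((\Pi\bar AA)^2\big)\le18\tr(\Pi A^2)\le36(K+\Delta).
\end{gather*}
Together with \eqref{eq:eps}, these bounds give $\E\bar F\ge\bar\Delta/4$ and $\Var\bar F\le C\Delta$. By Lemma \ref{lem:gauss}(ii),
\begin{equation}\label{eq:loss2}
\E F_-\le\E\bar F_-\le C\Delta/\bar\Delta .
\end{equation}

\emph{The positive part.} By Lemma \ref{lem:true}(iii) and \eqref{eq:eps},
\[
\E F\ge\Delta/2-\epsilon(12K+3\Delta)\ge\Delta/4 .
\]
Since $a\le1+\sqrt\Delta$, Lemma \ref{lem:true} also gives
\[
\E S^*_+\le W/2+\E U\le C(\Delta+K\sqrt\Delta)\le Ca_0\bar\Delta .
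\]
The last step uses $\Delta\le a_0\bar\Delta$, $\sqrt\Delta\le\bar\Delta$ and $K\le a_0$. By Lemma \ref{lem:gauss}(iii), \eqref{eq:G} and Markov's inequality, with probability at least $c$ we have simultaneously
\[
F\ge\Delta/4,\qquad S^*\le Ca_0\bar\Delta,\qquad\max_\alf\zeta_\alf^2\le2|b|^2+18a\ell\le20\ell\bar\Delta .
\]
On this event $D\ge F>0$, so $S<S^*$. Therefore
\[
\omega\ge c\min\{1,\ \tau^2/\bar\Delta,\ \tau/\bar\Delta\}\ge c\sqrt\tau/\bar\Delta ,
\]
and $\E(\omega F_+)\ge c\sqrt\tau\Delta/\bar\Delta$. With \eqref{eq:loss2} and $\omega\le1$, this yields $\E\Xi\ge(c\sqrt\tau-C)\Delta/\bar\Delta\ge1$.
\end{proof}

\subsection{Severe underestimation of the covariance}

When $a>a_0$, a typical response is far larger than the working model predicts, and the step is short. An unusually small response can produce a much longer step in the wrong direction. The cap $B$ on the total score limits the damage.

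\begin{lemma}[Descent far from the truth]\label{lem:case3}
If $a>a_0$, then $\E\Xi\ge1$.
\end{lemma}
\begin{proof}
Let $M:=\sum_{\cA_\gam}\lam_\alf^*t_\alf H_\alf$. A clipped atom in this sum has $t_\alf>\delta/2\ge\eta a_0\ge(a_0/a)t_\alf^\circ$. Hence
\begin{equation}\label{eq:M}
(a_0/a)Q\preceq M\preceq Q .
\end{equation}
By \eqref{eq:bounded} and Lemma \ref{lem:caps}, $2(\pi_\alf+\omega g_\alf^2)\le2\rho t_\alf+|g_\alf|/4$. So $g_\alf-2(\pi_\alf+\omega g_\alf^2)$ is at least $\frac38t_\alf(\zeta_\alf^2-8\rho)$ on $\cA_\gam$, and at least $-2t_\alf(\zeta_\alf+\rho)$ on $\cA_\beta$. Thus $\Xi\ge\omega F$, where now
\[
F:=\tfrac38(r^TMr-8\rho\tr M)-U'-S,\qquad
U':=2\sum_{\cA_\beta}\lam_\alf^*t_\alf(\zeta_\alf+\rho).
\]

\emph{Step 1: the typical size of $F$.} Put $\Psi:=(a_0/a)W+|b|^2$. We have $W\ge\tr(Q^2)\ge(a-1)^2\ge a^2/4$. Therefore
\begin{equation}\label{eq:Psi}
\Psi\ge a_0a/4,\qquad\max\{a,\ \sqrt W,\ |b|\}\le4\Psi/a_0 .
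\end{equation}
Since $\nu=\nu^*-b$ and $P=I-J\preceq I$,
\[
\begin{aligned}
S&=\nu^{*T}r-b^Tr+\half(r^TPr-\tr P)\\
&\le U-\half|b|^2-b^TJe+\half(e^TPe-\tr P)\le\Upsilon_0-\tfrac14|b|^2,
\end{aligned}
\]
where
\[
\Upsilon_0:=U+(b^TJe)^2/|b|^2+\half(e^TPe-\tr P)_+ .
\]
The middle term is omitted if $b=0$, and its mean is at most $a$. The variable $e^TPe-\tr P$ has mean $\tr(PQ)-\tr(P^2)\le Ka$. Since $\tr P\le s\delta\le s$, its standard deviation is
\[
\sqrt2\,\|P^{1/2}(J+Q)P^{1/2}\|_F\le\sqrt2(\sqrt s+Ka)\le CKa .
\]
Lemma \ref{lem:true} and the bound $b^TAb\le W+|b|^2$ give
\[
\E U\le2K(\sqrt W+|b|+a),\qquad U'\le2U+4\rho K\sqrt a,\qquad\tr M\le Ka .
\]
Let $\Upsilon:=\Upsilon_0+U'+3\rho\tr M\ge0$. By \eqref{eq:M}, \eqref{eq:Psi} and \eqref{eq:scales},
\begin{equation}\label{eq:Ups}
F\ge\frac{3a_0}{8a}r^TQr+\frac{|b|^2}4-\Upsilon,\qquad S\le\Upsilon,\qquad
\E\Upsilon\le\frac{C\rho K}{a_0}\Psi\le\frac{C\Psi}\tau .
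\end{equation}

\emph{Step 2: the positive part.} By Lemma \ref{lem:gauss}(iii), \eqref{eq:G} and Markov's inequality, with probability at least $c$ the event $\cG$ holds, $r^TQr\ge W$, and $\Upsilon\le C\Psi/\tau$. In that case $F\ge\Psi/8$. Since $\rho/(a\ell)\le1$, we then also have
\[
\omega\ge c\min\{\rho/(b_\infty^2+a\ell),\ \tau B/\Psi\}.
\]
Hence
\begin{equation}\label{eq:gain3}
\E(\omega F_+\mathbf 1_{\cG})\ge c\min\Big\{\frac{\rho\Psi}{b_\infty^2+a\ell},\ \tau B\Big\}.
\end{equation}

\emph{Step 3: the negative part.} Since $\omega S\le B$ and $\omega\le1$,
\[
\omega F_-\le B+(8\rho\tr M-r^TMr)_++\omega U' .
\]
We have $M\preceq A$, $\tr(A^{-1}M)\le K$ and $8\rho\tr M\le8\rho s\delta=2s$. By Lemma \ref{lem:small}, the middle term has mean at most $C(\rho\sqrt s+\rho^2K)\le CB$.

For the last term, let $\alf\in\cA_\beta$ with $\lam_\alf^*t_\alf>0$, and put $v:=(d_\alf^TAd_\alf)^{1/2}$. Then $t_\alf\le\min\{1,\eta v\}$, and $\zeta_\alf$ has density at most $1/v$. Moreover $\omega(\zeta_\alf+\rho)\le f(\zeta_\alf)$, where $f(x):=(x+\rho)\min\{1,\rho/x^2\}$. This function satisfies
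\[
\int_0^sf(x)\,dx\le C(\rho^{3/2}+\rho\ln s)\le C\rho^2,\qquad f(x)\le2\rho/s\ \text{ for }x\ge s .
\]
So $t_\alf\E f(\zeta_\alf)\le C\rho^2\eta+2\rho/s\le C\rho^2\eta$, and $\E(\omega U')\le C\rho^2K\le CB$. Altogether,
\begin{equation}\label{eq:loss3}
\E(\omega F_-)\le CB .
\end{equation}

\emph{Step 4: comparison.} If the minimum in \eqref{eq:gain3} is at least $\tau B/148$, then \eqref{eq:gain3} and \eqref{eq:loss3} give $\E\Xi\ge(c\tau-C)B\ge1$. This covers the case $b_\infty^2\le36a\ell$, because \eqref{eq:Psi} then gives
\[
\frac{\rho\Psi}{b_\infty^2+a\ell}\ge\frac{\rho a_0}{148\ell}=\frac{\tau B}{148}.
\]

In the remaining case $b_\infty^2>36a\ell$, and the minimum is attained by its first entry. The right side of \eqref{eq:gain3} is then at least $c\rho\Psi/b_\infty^2$. By \eqref{eq:G}, $\omega\le4\rho/b_\infty^2$ on $\cG$. By \eqref{eq:Ups}, $F_-\le\Upsilon$. Using $\Xi\ge-s$ off $\cG$, we obtain
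\[
\E\Xi\ge\frac{c\rho\Psi}{b_\infty^2}-\frac{4\rho\,\E\Upsilon}{b_\infty^2}-\frac1s
\ge\Big(c-\frac C\tau\Big)\frac{\rho\Psi}{b_\infty^2}-1\ge1,
\]
since $\Psi\ge b_\infty^2$ and $\rho\ge\tau^2$.
\end{proof}

We now fix $\tau$ so large that Lemmas \ref{lem:case1}--\ref{lem:case3} hold. From here on, absolute constants may depend on this choice. The three lemmas cover all cases, so we have proved the following.

\begin{theorem}[Global descent]\label{thm:descent}
Let (A)--(C) hold. For every positive weight vector and every group, Algorithm \ref{alg:step} satisfies
\[
\E\,\Phi(\lam^+)\le\Phi(\lam)-\tfrac14\min\{1,\Delta+\bar\pi\}+CK^2/s .
\]
\end{theorem}

\section{The rate of convergence and its optimality}\label{sec:rate}

We first bound the error on the groups that the algorithm has not read.

\begin{lemma}[Error on unread groups]\label{lem:unread}
Let (A)--(C) hold. Let $\hat\theta$ be the output of Algorithm \ref{alg:pass}, and let $\mathcal I':=\mathcal I\setminus\{i_1,\dots,i_{T-1}\}$. Then
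\[
\E\,\frac1{|\mathcal I'|}\sum_{i\in\mathcal I'}h_i^2(\hat\theta,\theta^*)\le C\Big(\frac{K^2}s+\frac{s\ln N}{m_0}\Big).
\]
\end{lemma}
\begin{proof}
For the analysis, continue the updates through group $i_{m_0}$. Let $\Delta_k$ and $\bar\pi_k$ refer to $\lam^k$ and group $i_k$. Given the ordering and the earlier responses, $Y_{i_k}$ has law $\sP_{i_k}(\theta^*)$. Summing Theorem \ref{thm:descent} over $k$ gives
\[
\sum_{k=1}^{m_0}\E\min\{1,\Delta_k+\bar\pi_k\}\le4s\ln N+Cm_0K^2/s .
\]
Let $\hat\theta^k$ be a rounding of $\lam^k$. By Lemma \ref{lem:round}, the sum $\sum_k\E h_{i_k}^2(\hat\theta^k,\theta^*)$ is at most $16$ times this bound. Given the first $k-1$ groups, their responses and $\hat\theta^k$, the index $i_k$ is uniform on the remaining groups. The claim follows because $T$ is uniform and independent of everything else.
\end{proof}

Sparsity of the output transfers this bound to all groups. Let $\Theta$ be the set of sums of $s$ atoms, so that $|\Theta|\le N^s$.

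\begin{lemma}[Transfer to all groups]\label{lem:transfer}
Let $\mathcal I'$ be a uniformly random subset of $\{1,\dots,m\}$ of size $m'\ge1$. There is a random variable $\cZ$ with $\E e^{\cZ}\le N^s$ such that
\[
\bar h^2(\theta,\theta^*)\le\frac2{m'}\sum_{i\in\mathcal I'}h_i^2(\theta,\theta^*)+\frac{2\cZ}{m'}\qquad\text{for all }\theta\in\Theta .
\]
\end{lemma}
\begin{proof}
The mean of a convex function of a sample sum is no larger without replacement than with replacement \cite[Theorem 4]{Hoeffding}. Since $e^{-x}\le1-x/2$ on $[0,1]$, each $\theta$ satisfies
\[
\E\exp\Big(-\sum_{i\in\mathcal I'}h_i^2(\theta,\theta^*)\Big)\le\exp\big(-m'\bar h^2(\theta,\theta^*)/2\big).
\]
Take $\cZ:=\max_{\theta\in\Theta}\{m'\bar h^2(\theta,\theta^*)/2-\sum_{i\in\mathcal I'}h_i^2(\theta,\theta^*)\}$.
\end{proof}

\begin{theorem}[Sparse estimation for arbitrary designs]\label{thm:main}
Let (A)--(C) hold, and run Algorithm \ref{alg:pass} on all groups with $m_0=\lceil m/2\rceil$. It uses a number of operations polynomial in $n,p,q,\log\kappa$, and its output $\hat\theta\in\cC$ satisfies
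\begin{equation}\label{eq:main}
\|\hat\theta\|_0\le s,\qquad\E\,\bar h^2(\hat\theta,\theta^*)\le C\Big(\frac{K^2}s+\frac{s\ln N}m\Big),
\end{equation}
where $C$ is an absolute constant. In particular, if (A) and (B) hold and the budget $s:=\lceil\max\{K^2\rho^4,K\sqrt{m/\ln N}\}\rceil$ is at most $m$, then
\begin{equation}\label{eq:rate}
\E\,\bar h^2(\hat\theta,\theta^*)\le C\Big(K\sqrt{\frac{\ln N}m}+\frac{K^2\ln^4(Nm)\ln N}m\Big).
\end{equation}
When $m\ge\tau^{16}K^2\ln^9(Nm)$, this budget is at most $m$ and the second term can be dropped.
\end{theorem}
\begin{proof}
The operation count was given in Section \ref{sec:alg}. Given $T$, the unread set $\mathcal I'$ is a uniformly random set of size $m-T+1\ge m/2$. In Lemma \ref{lem:transfer}, Jensen's inequality gives $\E(\cZ\mid T)\le s\ln N$. Combining this with Lemma \ref{lem:unread} proves \eqref{eq:main}. The other claims follow by substitution.
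\end{proof}

The next result shows that the identity design already forces the leading term of \eqref{eq:rate}, even with unlimited computation. Its proof is the usual packing argument for $\ell_1$ balls; compare \cite{RWY}.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let $K\ge1$, $m\ge\max\{20,K^2\ln q\}$ and $q\ge m^2$. In model \eqref{eq:lme} take $Z_i=\Lambda_i=I_q$ and any $X_i$. For every estimator $\hat\theta$ there is a $\theta^*$ satisfying (A), and (B) with $\kappa=2$, for which
\[
\E\,\bar h^2(\hat\theta,\theta^*)\ge cK\sqrt{\ln q/m}.
\]
\end{theorem}
\begin{proof}
Put $k:=\lceil K\sqrt{m/\ln q}\rceil$ and $\vartheta:=\frac1{10}\sqrt{\ln q/m}$. Then $k\le2K\sqrt{m/\ln q}\le\sqrt q$. Also $\vartheta\le1$, $k\vartheta\le K$ and $k\vartheta^2\le1$. Take $k$ disjoint blocks of $w:=\lfloor q/k\rfloor$ coordinates. Consider the parameters with $\beta=0$ for which $\gam$ equals $\vartheta$ at one coordinate of each block and vanishes elsewhere. They all satisfy (A), and (B) with $\kappa=2$.

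Greedy selection gives a family of at least $w^k/(2^kw^{k/2})=(w/4)^{k/2}$ of these parameters, any two of which differ in at least $k/2$ blocks, and hence in at least $k$ coordinates. Since $q\ge400$, we have $w/4\ge q^{1/4}$. So the logarithm of the size of the family is at least $k\ln q/8$.

The Hellinger affinity of $\NN(0,1)$ and $\NN(0,1+\vartheta)$ is
\[
\big(1-\vartheta^2/(2+\vartheta)^2\big)^{1/4}\le e^{-\vartheta^2/36}.
\]
Distinct members of the family therefore satisfy $\bar h^2\ge1-e^{-k\vartheta^2/36}\ge cK\sqrt{\ln q/m}$.

For each member, the Kullback--Leibler divergence of the law of the data from its law at $\theta=0$ is at most $mk\vartheta^2/4=k\ln q/400$. By Fano's inequality, every rule for identifying a uniformly chosen member errs with probability at least $1-\frac1{50}-8\ln2/\ln400>\frac1{20}$. Apply this to the rule that returns the member nearest to $\hat\theta$ in $\bar h$.
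\end{proof}

Suppose that $q\ge m^2$, $\kappa\ge2$, $\ln N=O(\ln q)$ and $m\ge\tau^{16}K^2\ln^9(Nm)$. Theorems \ref{thm:main} and \ref{thm:lower} show that the minimax risk under (A) and (B), in the worst case over designs, is of order $K\sqrt{\ln q/m}$. They also show that it is attained in polynomial time.

\section{Exact feature selection}\label{sec:select}

We first amplify the success probability by taking a metric median, as in \cite{HS}.

\begin{lemma}[High-probability bound]\label{lem:high}
Let (A)--(C) hold, and let $R$ be an integer with $1\le R\le m/2$. With a number of operations polynomial in $n,p,q,\log\kappa$, one can compute $\hat\theta\in\Theta$ such that, with probability at least $1-e^{-R}$,
\[
\bar h^2(\hat\theta,\theta^*)\le C\Big(\frac{K^2}s+\frac{Rs\ln N}m\Big).
\]
\end{lemma}
\begin{proof}
Run Algorithm \ref{alg:pass} $R$ times with $m_0:=\lfloor m/(2R)\rfloor\ge m/(4R)$, each time on the groups that have not yet been read. At least $m/2$ groups always remain unread. The unread set is chosen independently of the responses, and it is uniform given its size.

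Call a run bad if its average error on the groups left unread exceeds $256$ times the bound of Lemma \ref{lem:unread}. Given the earlier runs, this has probability at most $1/256$. Hence the probability that at least half of the runs are bad is at most $2^R256^{-R/2}=8^{-R}$. In Lemma \ref{lem:transfer}, we have $\cZ\le s\ln N+3R$ for all runs except with probability $Re^{-3R}$. The two failure probabilities sum to at most $e^{-R}$.

Outside these events, more than half of the outputs are within distance $\epsilon_0$ of $\theta^*$, where $\epsilon_0^2=C(K^2/s+Rs\ln N/m)$. Return the output that is the center of the smallest $\bar h$-ball containing more than half of the outputs. This ball has radius at most $2\epsilon_0$ and contains an output within $\epsilon_0$ of $\theta^*$. Its center is therefore within $3\epsilon_0$ of $\theta^*$.
\end{proof}

For exact selection, an active feature must not be replaceable by others. We assume only this, in the following form, for some $\xi\in(0,1]$.
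\begin{enumerate}
\item[(D)] If $\theta\in\cC$, $\|\theta\|_0\le s$, and $\theta_j=0\ne\theta_j^*$ for some $j$, then $\bar h^2(\theta,\theta^*)\ge\xi$.
\end{enumerate}

\begin{theorem}[Exact selection of fixed and random effects]\label{thm:select}
There is an absolute constant $C$ with the following property. Let (A)--(D) hold, let $R\ge1$ be an integer, and suppose that
\[
s\ge CK^2/\xi,\qquad m\ge CRs\ln N/\xi .
\]
Given $s$, $\kappa$, $\xi$ and $R$, an algorithm using a number of operations polynomial in $n,p,q,\log\kappa$ returns the supports of $\beta^*$ and $\gam^*$ with probability at least $1-(p+q+1)e^{-R}$.
\end{theorem}
\begin{proof}
Let $\hat\theta$ be the estimator of Lemma \ref{lem:high}. For each $j\le p+q$, let $\hat\theta^{(j)}$ be the same estimator computed without the atoms of coordinate $j$, with the parameters \eqref{eq:params} unchanged. Select $j$ if and only if
\[
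\bar h(\hat\theta,\hat\theta^{(j)})>\sqrt\xi/2 .
\]

If $\theta_j^*=0$, then $\lam^*$ uses none of the deleted atoms. Since $N$ served only as an upper bound on the number of atoms, Lemma \ref{lem:high} applies to $\hat\theta^{(j)}$. So with the stated probability, $\hat\theta$ and all the $\hat\theta^{(j)}$ with $\theta_j^*=0$ are within $\sqrt\xi/4$ of $\theta^*$. On this event no inactive coordinate is selected.

If $\theta_j^*\ne0$, then (D) applies to $\hat\theta^{(j)}$, because it has at most $s$ nonzero coordinates. On the same event $\bar h(\hat\theta,\hat\theta^{(j)})\ge\frac34\sqrt\xi$, so $j$ is selected.
\end{proof}

Some separation is necessary. If $\bar h^2(\theta,\theta^*)\le\xi$, the two laws of the data are within $\sqrt{2m\xi}$ in total variation. If the two supports differ, no method can be correct with probability $3/4$ under both unless $m\ge1/(8\xi)$.

Condition (D) is compatible with arbitrarily poor conditioning. Consider model \eqref{eq:lme} with $p=0$ and $\Lambda_i=I$. Suppose that for each active $j$ and each set of at most $s$ other features, the distance from $z_{ij}$ to the span of their columns is at least $(3/\gam_j^*)^{1/2}$ in at least half of the groups. In those groups a one-dimensional projection of $Y_i$ has variance $1$ under the competing model and variance at least $4$ under the truth. Hence (D) holds with $\xi=1/20$. The angles between columns may be as small as we like, provided that the variances are correspondingly large. The number of groups required then grows only polynomially in $\ln\ln\kappa$.

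We close with the limits of these results. They concern a new algorithm and give no guarantee for MSR3 itself. They assume a correctly specified Gaussian model and do not cover an unstructured covariance matrix of the random effects. The constants and logarithmic factors have not been optimized, and we make no claim about practical performance. Finally, Theorem \ref{thm:lower} concerns all parameters of effective size at most $K$. We do not know whether a polynomial-time method can beat the rate $m^{-1/2}$ for all designs in high dimension when the truth has only $K$ nonzero variances.

\appendix

\section{Estimates for Gaussian quadratic forms}

Throughout, $A\succ0$, $e\sim\NN(0,A)$, $r=b+e$ and $a\ge\|A\|$.

\begin{lemma}[Standard estimates]\label{lem:gauss}
The following hold.
\begin{enumerate}
\item[(i)] For symmetric $H$, $\Var(e^THe+2w^Te)=2\tr((HA)^2)+4w^TAw$. If $H\succeq0$, then $\E(r^THr)^2\le3(\E\,r^THr)^2$.
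\item[(ii)] Any random variable $F$ with $\E F>0$ satisfies $\E F_-\le\Var F/(4\E F)$.
\item[(iii)] If $F$ is a polynomial of degree at most two in $e$, then $\PP(F\ge\E F)\ge1/324$.
\item[(iv)] If $H\succeq0$, $\tr H\le1$ and $\ell\ge1$, then $\PP(|H^{1/2}e|>3\sqrt{a\ell})\le\exp(-2\ell)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The variance formula is classical. For the second claim in (i), write $r^THr$ as a sum of squares of Gaussian variables $x$. Then use $\E x^4\le3(\E x^2)^2$ and the triangle inequality in $L^2$.

Claim (ii) follows from $x_-\le(x-\mu)^2/(4\mu)$, which holds for $\mu>0$.

For (iii), let $F_0:=F-\E F$, which we may assume is nonzero. Gaussian hypercontractivity gives $\|F_0\|_{L^4}\le3\|F_0\|_{L^2}$ for polynomials of degree at most two \cite[Theorem 5.10]{Janson}. H\"older's inequality then gives $\|F_0\|_{L^1}\ge\|F_0\|_{L^2}/9$. Finally,
\[
\half\|F_0\|_{L^1}=\E(F_0)_+\le\|F_0\|_{L^2}\,\PP(F_0>0)^{1/2}.
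\]

For (iv), $|H^{1/2}e|$ has mean at most $\sqrt a$ and is a $\sqrt a$-Lipschitz function of a standard Gaussian vector. It therefore exceeds $\sqrt a(1+x)$ with probability at most $\exp(-x^2/2)$ \cite[Theorem 5.6]{BLM}. Take $x=2\sqrt\ell$.
\end{proof}

\begin{lemma}[A small-ball estimate]\label{lem:small}
Let $0\preceq M\preceq A$, $\tr(A^{-1}M)\le K$, $\rho>0$ and $u:=8\rho\tr M$. Then
\[
\E(u-r^TMr)_+\le32\rho\sqrt u+1024\rho^2K .
\]
\end{lemma}
\begin{proof}
Assume that $M\ne0$. Let $f_1,f_2,\dots$ be an orthonormal eigenbasis of $M^{1/2}AM^{1/2}$, with eigenvalues $uy_1,uy_2,\dots$, and put $w_i:=M^{1/2}f_i$. Then $r^TMr=\sum_i(w_i^Tr)^2$, and the $w_i^Tr$ are independent Gaussian variables with variances $uy_i$. Set $\chi:=\prod_i(1+y_i)^{1/2}$. Whatever the means of these variables are,
\[
\E(u-r^TMr)_+\le u\,\E\exp\big(-r^TMr/(2u)\big)\le u/\chi .
\]

The numbers $k_i:=w_i^TA^{-1}w_i$ satisfy $k_i\le1$ and $\sum_ik_i\le K$. By the Cauchy--Schwarz inequality, $|w_i|^2\le(uy_ik_i)^{1/2}$. Summing over $i$ gives
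\[
\frac{\sqrt u}{8\rho}=\frac{\tr M}{\sqrt u}\le\sum_{y_i>1}\sqrt{y_i}+\Big(K\sum_{y_i\le1}y_i\Big)^{1/2}.
\]
If $d$ of the $y_i$ exceed one, the first sum is at most $d\,2^{-(d-1)/2}\chi\le2\chi$. Since $y\le2\ln(1+y)$ on $[0,1]$, we also have $\sum_{y_i\le1}y_i\le4\ln\chi\le4\chi$. Thus
\[
\sqrt u\le16\rho\chi+16\rho\sqrt{K\chi}.
\]
Either $\sqrt u\le32\rho\chi$ or $u\le1024\rho^2K\chi$. In both cases $u/\chi$ satisfies the stated bound.
\end{proof}

\end{document}
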